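\documentclass[twoside]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\Roman{section}}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{them}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Err}{Err}

\title{Variance-Reduced Splitting with an Optimal $O(1/N^3)$ Smoothness Term\\ for Constrained Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Accelerated stochastic ADMM minimizes a regularized average of $n$ convex $L$-smooth losses under linear constraints. After $N$ passes over the data, the smoothness term of its error is $O(L\|x^*-x_0\|_2^2/(nN^2))$, and no better bound exists in terms of the Euclidean distance alone. We give a splitting method that retains this bound and also attains $O(L\|x^*-x_0\|_1^2/(nN^3))$, with no dependence on the dimension and no logarithmic factor. The term due to the constraint improves in the same way, from $1/N$ to $1/N^{3/2}$. Apart from a doubly logarithmic number of initial passes, accuracy $\epsilon$ then costs $O(n^{2/3}\epsilon^{-1/3})$ component queries instead of $O(n^{1/2}\epsilon^{-1/2})$. We prove that the smoothness term is optimal among all randomized algorithms, and that no rotation-invariant algorithm attains it.
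\end{abstract}

\noindent Structured regularizers such as the group lasso and the graph-guided fused lasso are usually handled by splitting the variable. Empirical risk minimization (ERM) then takes the form
\begin{equation}\label{eq:P}
\min_{x,y}\ f(x)+g(y)\quad\text{subject to}\quad Ax+By=c,\qquad f=\frac1n\sum_{i=1}^nf_i,
\end{equation}
where each $f_i:\R^d\to\R$ is convex and $L_i$-smooth, and $g$ is proper, closed and convex. Given a solution $(x^*,y^*)$ and a weight $\gamma>0$, the quality of a pair is measured by
\[
\Err(x,y)=f(x)+g(y)-f(x^*)-g(y^*)+\gamma\|Ax+By-c\|.
\]

Zhang et al.\ \cite{zhang} combined the alternating direction method of multipliers (ADMM) with momentum and variance reduction. After $N$ epochs of $m$ steps, the linearized version of their ASVRG-ADMM satisfies\footnote{The residual is printed with a square in \cite{zhang}. The maximization over multipliers in their proof gives the unsquared norm used here.}
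\begin{equation}\label{eq:old}
\E\Err=O\Big(\frac{\Delta_0}{N^2}+\frac{L_QD^2}{mN^2}+\frac{\|A\|^2D^2+\gamma^2+D_y^2}{mN}\Big).
\end{equation}
Here $\Delta_0$ is the initial gap, $L_Q=\max_iL_i$, and $D$ and $D_y$ bound the Euclidean sizes of the domains of $x$ and $By$. With $m=n$, an epoch costs a constant number of passes. Later methods sharpened this bound in several respects, but the $1/N^2$ in the middle term has remained, and it matches a lower bound \cite{ws}.

That lower bound uses a solution spread over many coordinates. The regularizers that motivate \eqref{eq:P} are chosen to prevent this, since they keep $\|x^*\|_1$ small. In this paper we show that a bound on the $\ell_1$-norm changes the exponent. We propose a method, \emph{Centroid-SVRG}, whose output satisfies
\begin{equation}\label{eq:new}
\Err=O\Big(\frac{LR^2}{nN^3}+\frac{\gamma\|A\|R}{mN^{3/2}}\Big),\qquad R=\min\big\{\|x^*-x_0\|_1,\ \sqrt N\,\|x^*-x_0\|_2\big\},
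\end{equation}
where $L\le L_Q$ and $x_0$ is the starting point. For $N\ge\log\log(n+m)$ it uses, in expectation, $O(N)$ passes and $O(mN)$ solutions of the $y$-subproblem of ADMM.

For $m=n$, the second choice of $R$ already implies \eqref{eq:old}, so no assumption on the problem is added. The first choice improves the smoothness term by a factor of order $N$ and the constraint term by a factor of order $\sqrt N$, when the two norms are comparable.

The main idea is to replace the momentum sequence by the centroids of a Laplace--Gaussian measure restricted by cutting planes. The price is that we use function values as well as gradients, and that we compute $O(N)$ centroids. These computations do not touch the data, and they take place in a dimension that depends on $N$ only.

\section{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_p$ for the $\ell_p$-norm. We assume that $A\neq0$, that $L_i>0$, and that \eqref{eq:P} has a solution. The domains need not be bounded. We put
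\[
L=\Big(\frac1n\sum_{i=1}^n\sqrt{L_i}\Big)^2\le L_Q .
\]
If \eqref{eq:P} has a Lagrange multiplier $\lambda^*$ and $\gamma\ge2\|\lambda^*\|$, then $\Err$ bounds both the absolute objective error and $\frac\gamma2\|Ax+By-c\|$.

A \emph{component query} returns $f_i(x)$ and $\nabla f_i(x)$. A \emph{$y$-step} returns the value and a minimizer $y(x)$ of
\begin{equation}\label{eq:F0}
F_0(x)=\min_y\Big\{g(y)+\frac\beta2\|Ax+By-c\|^2\Big\}.
\end{equation}
This is the $y$-subproblem of ADMM, and as usual we assume that it is solvable. The function $F_0$ is finite and convex. Freezing $y=y(x)$ gives a quadratic upper bound that touches $F_0$ at $x$. Hence $F_0$ is $\beta\|A\|^2$-smooth, with $\nabla F_0(x)=\beta A^T(Ax+By(x)-c)$. We work with
\[
F=\sum_{i=0}^nF_i,\qquad F_i=f_i/n\quad(i\ge1),\qquad \Delta(x)=F(x)-F(x^*).
\]

If $\psi$ is $K$-smooth and $\ell\le\psi$ is affine, one gradient step on the nonnegative function $\psi-\ell$ shows that
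\begin{equation}\label{eq:coco}
\|\nabla\psi(x)-\nabla\ell\|^2\le2K\,(\psi-\ell)(x)\qquad\text{for all }x.
\end{equation}

Our rate is expressed through the classical interpolation norm between $\ell_1$ and $\ell_2$.
\begin{dfn}[Interpolation Norm]
For $k\ge1$ and $h\in\R^d$, let
\[
\|h\|_{[k]}=\min_{h=a+b}\big\{\|a\|_1+\sqrt k\,\|b\|\big\}.
\]
\end{dfn}
The quantity $\|h\|_{[k]}$ is nondecreasing in $k$, while $\|h\|_{[k]}/\sqrt k$ is nonincreasing. For integers $k$ and $1\le p\le2$,
\begin{equation}\label{eq:norms}
\|h\|\le\|h\|_{[k]}\le\min\big\{\|h\|_1,\ \sqrt k\,\|h\|,\ 2k^{1-1/p}\|h\|_p\big\}.
\end{equation}
For the last bound, let $a$ consist of the $k$ entries of $h$ of largest magnitude. Then $\|a\|_1\le k^{1-1/p}\|h\|_p$. Also $\|b\|_\infty\le k^{-1/p}\|h\|_p$, which gives $\|b\|^2\le k^{1-2/p}\|h\|_p^2$.

We use two published facts about log-concave densities.
\begin{itemize}
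\item[(F1)] If $\pi$ has a log-concave density, then so do its marginals, and $\pi(\frac12C+\frac12C')^2\ge\pi(C)\pi(C')$ for all convex sets $C,C'$ \cite{prekopa}.
\item[(F2)] If a real random variable $\xi$ has mean $0$, variance $1$ and a log-concave density, then $\Pr(\xi\le0)\le1-1/e$ and the density is at most $1$ \cite[Section 5]{lv}.
\end{itemize}

\section{Related Work}

Stochastic ADMM \cite{ouyang13} converges at rate $O(1/\sqrt N)$, and variance reduction improves this to $O(1/N)$ \cite{zheng}. Accelerated variants after \eqref{eq:old} include \cite{liu,fang,bai}. Recently, Lu and Xiao \cite{lu} handled conic constraints with $O(n\log n+\sqrt{n/\epsilon})$ component gradients. In Euclidean terms, a deterministic first-order method cannot avoid a constraint term inversely proportional to the number of products with $A$ \cite{ox}. Sliding \cite{sliding} separates that number from the number of gradients.

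Without the constraint, Katyusha \cite{katyusha} and Varag \cite{varag} led to the bound $O(n\log\log n+\sqrt{nL_QD^2/\epsilon})$ of Song, Jiang and Ma \cite{vrada}. Jin, Sidford and Tian \cite{jst} replaced $L_Q$ by $L$, up to logarithms. Woodworth and Srebro \cite{ws} proved the lower bound $\Omega(n+\sqrt{nL_QD^2/\epsilon})$. All these bounds have the exponent $1/2$. So do the mirror-descent versions of these methods, which measure both distance and smoothness in $\ell_1$. Classical cutting-plane methods converge linearly, but they need at least of order $d$ passes.

For a single function, Guzm\'an \cite{guzman} asked whether a mismatch between the norm of the domain and the norm of smoothness can be exploited. We recall that preprints of 2026, by Mart\'inez-Rubio, Bullins, Guzm\'an and Molina and, for quadratics, by Y.~Ouyang, obtain improved rates of this kind. We quote them from memory and claim no priority for the exponent $3$ when $n=1$. Our contribution is the rate for constrained finite sums, with the exact order in both $n$ and $N$ in the smoothness term.

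Several ingredients are borrowed. Cutting through a centroid is due to Levin and Newman \cite{levin,newman}. Serious and null steps come from bundle methods, which Lan \cite{lan} combined with acceleration. Lemma~\ref{lem:slab} combines a counting argument from discrepancy theory \cite{spencer} with the symmetrization behind Anderson's inequality. Our epoch uses a relative-error test in the style of \cite{ms} and a warm-start measure like that of \cite{recapp}. Its snapshot coupling and the doubly logarithmic initial phase follow \cite{katyusha,vrada}.

\section{Centroid-SVRG Algorithm}

We describe the method first, then prove its rate, and finally discuss its parameters and its arithmetic cost. The method solves the same $y$-subproblems as ADMM, but it keeps a fixed penalty and has no multiplier update.

The inputs are $x_0$, integers $N,m\ge1$, and numbers $\gamma,R>0$. We set
\begin{equation}\label{eq:par}
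\Lambda=\frac Ln+\frac{\gamma\|A\|N^{3/2}}{mR},\qquad \beta=\frac{\Lambda m^2}{\|A\|^2},\qquad \eta=\frac{10^{-4}}\Lambda .
\end{equation}
Let $\lceil t\rceil_2$ be the least number in $\{1,2,4,\dots\}$ that is at least $t$. Put
\[
m_0=\lceil m\rceil_2,\qquad m_i=\big\lceil\sqrt{L_i/L}\,\big\rceil_2\quad(i\ge1),\qquad T=\Big\lceil\sum_{i=0}^nm_i\Big\rceil_2 .
\]
Then every $F_i$ is $K_i$-smooth with $K_i=\Lambda m_i^2$. Moreover $\sum_{i\ge1}m_i\le4n$ and $2\le T\le8n+4m$.

The method has two subroutines. The first, $\textsc{Epoch}(\tilde x,z,\theta)$, takes a snapshot $\tilde x$, a leading point $z$ and a weight $\theta\in(0,1)$. It returns a point $x^+$ and a vector $v$, which play the roles of a gradient step and a gradient. The second, the \emph{localizer}, proposes the leading points.

\medskip\noindent\textbf{Algorithm 1 (Centroid-SVRG).}
\begin{enumerate}
\item Set $\tilde x=x_0-\nabla F(x_0)/(\Lambda T^2)$.
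\item For $s=1,\dots,\lceil\log_2\log_2T^2\rceil$, put $G_s=T^{2^{1-s}}$ and replace $\tilde x$ by the point returned by $\textsc{Epoch}(\tilde x,x_0,1/(2G_s))$.
\item For each stage $k=2,4,8,\dots$ with $k\le N$, put $\delta_k=288R^2/(\eta k^3)$, start a new localizer with parameter $k$, and repeat the following $18k$ times.
\begin{enumerate}
\item Take the proposal $z$ of the localizer and compute $(x^+,v)=\textsc{Epoch}(\tilde x,z,1-1/k)$.
\item \emph{Serious step.} If $F(x^+)\le F(\tilde x)-\delta_k/(2k)$, set $\tilde x=x^+$.
\item \emph{Null step.} Otherwise keep $\tilde x$ and, if $v\ne0$, pass the cut $u=v/\|v\|$ to the localizer.
\end{enumerate}
\item Output $\hat x=\tilde x$ and $\hat y=y(\tilde x)$.
\end{enumerate}

\paragraph{The localizer.} Put $\sigma=R/k$. Let $\pi$ be the probability measure on pairs $w=(a,b)\in\R^d\times\R^d$ with density proportional to $e^{-\Psi}$, where
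\[
\Psi(a,b)=\frac{\|a\|_1}\sigma+\frac{\|b\|^2}{2\sigma^2}.
\]
The localizer keeps a polyhedron $P$, initially $\R^{2d}$, and a set $S$ of coordinates, initially empty. It proposes
\[
z=x_0+\bar a+\bar b,
\]
where $\bar w=(\bar a,\bar b)$ is the centroid of $\pi$ restricted to $P$. On receiving a unit vector $u$, it first adds to $S$ all coordinates $l$ with $|u_l|>1/k$. It then sets
\[
P\leftarrow P\cap\{w:\varphi(w-\bar w)\le0\},\qquad \varphi(a,b)=\ip{u_S}a+\ip ub,
\]
where $u_S$ agrees with $u$ on $S$ and is zero elsewhere. Using $u_S$ in place of $u$ keeps the centroid computation low-dimensional.

\paragraph{The epoch.} An epoch has $T$ steps with weights $\omega_t=(2t-1)/T^2$. Its iterates are $x_1,\dots,x_T$, and their aggregates are
\[
x^{ag}_0=\tilde x,\qquad x^{ag}_t=t^{-2}\sum_{s=1}^t(2s-1)x_s .
\]
Each component refreshes its snapshot on its own schedule. Component $i$ divides the steps into the blocks
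\[
I_{ij}=\{t:(j-1)T/m_i<t\le jT/m_i\},\qquad j=1,\dots,m_i,
\]
of weight $\Omega_{ij}=\sum_{t\in I_{ij}}\omega_t=(2j-1)/m_i^2$. Its snapshot in block $j$ is $p_{ij}=x^{ag}_{(j-1)T/m_i}$. For $t\in I_{ij}$ define
\[
x^{md}_{it}=\frac{(j-1)^2p_{ij}+(2j-1)x_t}{j^2},\qquad \tilde v_{it}=\nabla F_i(p_{ij}),\qquad v_{it}=\nabla F_i(x^{md}_{it}).
\]
Let $\ell_{it}$ be the affine function tangent to $F_i$ at $x^{md}_{it}$. The quantities $v_{it}$ and $\ell_{it}$ are computed only when they are sampled.

\medskip\noindent\textbf{Algorithm 2 ($\textsc{Epoch}(\tilde x,z,\theta)$).}
\begin{enumerate}
\item Put $q=\theta\tilde x+(1-\theta)z$, $\tau=\eta\theta$, $W=40\tau$, $r(x)=\|x-q\|^2/(2\tau)$ and $x'_0=q$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Set $x_t=\argmin_x\big\{\ip{\sum_i\tilde v_{it}}x+r(x)+\|x-x'_{t-1}\|^2/(2W\omega_t)\big\}$.
\item Draw $i\in\{0,\dots,n\}$ with probability $m_i/T$ and set $\zeta_t=(T/m_i)(v_{it}-\tilde v_{it})$. With the remaining probability set $\zeta_t=0$.
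\item Set $x'_t=x_t-W\omega_t\zeta_t$.
\end{enumerate}
\item For every $(i,j)$, independently draw $t_{ij}\in I_{ij}$ with probabilities $\omega_t/\Omega_{ij}$. Set
\[
\ell_i=\sum_j\Omega_{ij}\,\ell_{i,t_{ij}},\qquad \ell=\sum_i\ell_i,\qquad v=\nabla\ell,\qquad x^+=x^{ag}_T.
\]
\item If $F(x^+)\le\theta F(\tilde x)+(1-\theta)\ell(z)-\frac\tau2\|v\|^2$, return $(x^+,v)$. Otherwise start a new trial from line 1.
\end{enumerate}

Line 3 is needed because a cut is permanent within a stage, so it must be correct on every run and not only on average. Each $\ell_i$ is a convex combination of tangents of $F_i$, and therefore $\ell_i\le F_i$ always holds.

\subsection{Convergence Analysis}

We begin with the localizer. The first lemma says that each symmetric slab of width proportional to $\sigma$ costs only a small constant factor of mass, in any dimension.

\begin{lemma}\label{lem:slab}
Let $\varphi_1,\dots,\varphi_t$ be linear forms with $\E_\pi\varphi_j^2\le3\sigma^2$, and let $Z=\{w:|\varphi_j(w)|\le11\sigma\text{ for all }j\}$. Then for every $w^*\in\R^{2d}$,
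\[
\pi(w^*+Z)\ge e^{-\Psi(w^*)}\,(0.87)^t .
\]
\end{lemma}
\begin{proof}
The triangle inequality and the parallelogram law give
\[
\tfrac12\Psi(w^*+w)+\tfrac12\Psi(w^*-w)\le\Psi(w^*)+\Psi(w).
\]
Since $Z=-Z$, convexity of the exponential yields
\[
\int_{w^*+Z}e^{-\Psi}=\int_Z\frac{e^{-\Psi(w^*+w)}+e^{-\Psi(w^*-w)}}2\,dw\ge e^{-\Psi(w^*)}\int_Ze^{-\Psi}.
\]

It remains to bound $\pi(Z)$. For $\kappa\in\mathbb Z^t$ let
\[
Z_\kappa=\{w:|\varphi_j(w)-22\sigma\kappa_j|\le11\sigma\text{ for all }j\}.
\]
We have $\frac12Z_\kappa+\frac12(-Z_\kappa)\subseteq Z$, and $\pi$ is even. So (F1) gives $\pi(Z_\kappa)\le\pi(Z)$.

Let $\kappa_j(w)$ be an integer nearest to $\varphi_j(w)/(22\sigma)$, so that $w\in Z_{\kappa(w)}$. Write $s=|\varphi_j(w)|/(11\sigma)$. If $s<1$ then $\kappa_j(w)=0$, and otherwise $|\kappa_j(w)|\le(s+1)/2\le s^2$. Hence $\E_\pi|\kappa_j(w)|\le3/121$. By Jensen's inequality,
\[
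e^{-12t/121}\le\E_\pi e^{-4\|\kappa(w)\|_1}\le\pi(Z)\sum_{\kappa\in\mathbb Z^t}e^{-4\|\kappa\|_1}=\pi(Z)(\coth2)^t.
\]
Finally, $e^{-12/121}\tanh2>0.87$.
\end{proof}

A cut through the centroid removes a larger fraction of the mass than a slab does. This limits the number of cuts that can pass far from the solution.

\begin{lemma}\label{lem:cuts}
Suppose that $\|x^*-x_0\|_{[k]}\le R$. Suppose also that the localizer with parameter $k$ receives cuts $u_1,\dots,u_t$ at the proposals $z_1,\dots,z_t$, and that $\ip{u_j}{z_j-x^*}\ge12R/k$ for all $j$. Then $t<4k$.
\end{lemma}
\begin{proof}
Let $\bar w_j=(\bar a_j,\bar b_j)$ and $\varphi_j$ be the centroid and the linear form used in cut $j$. Let $P_j$ and $S_j$ be the state after that cut. We use only two properties of the centroid:
\begin{equation}\label{eq:centre}
\pi(P_j)\le\tfrac23\,\pi(P_{j-1}),\qquad \bar a_j\text{ is supported in }S_{j-1}.
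\end{equation}
The first follows from (F1) and (F2), applied to the nonzero form $\varphi_j$. The second holds because $\pi$ and $P_{j-1}$ are invariant under a sign change of any $a_l$ with $l\notin S_{j-1}$.

Write $x^*-x_0=a^*+b^*$ with $\|a^*\|_1+\sqrt k\,\|b^*\|\le R=k\sigma$, and let $w^*=(a^*,b^*)$. With $s=\|a^*\|_1/R\in[0,1]$ we get
\[
\Psi(w^*)\le ks+k(1-s)^2/2\le k .
\]
The vector $e=u_j-(u_j)_{S_j}$ satisfies $\|e\|_\infty\le1/k$ and $\ip e{\bar a_j}=0$. Therefore
\[
\varphi_j(w^*-\bar w_j)=\ip{u_j}{x^*-z_j}-\ip e{a^*}\le-12\sigma+\sigma=-11\sigma .
\]
It follows that $w^*+Z\subseteq P_t$, with $Z$ as in Lemma~\ref{lem:slab}.

Under $\pi$, all coordinates are independent and centered. Those of $a$ have variance $2\sigma^2$ and those of $b$ have variance $\sigma^2$, so $\E_\pi\varphi_j^2\le3\sigma^2$. Lemma~\ref{lem:slab} and \eqref{eq:centre} give $e^{-k}(0.87)^t\le(2/3)^t$. Thus $t\le k/\ln1.305<4k$.
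\end{proof}

Next we show that one epoch acts like an exact accelerated step on an $O(\Lambda)$-smooth function, although the smoothness constant of $F$ may be far larger.

\begin{lemma}\label{lem:epoch}
For any $\tilde x$, $z$ and $\theta\in(0,1)$, each trial of Algorithm 2 is accepted with probability at least $1/2$. In expectation, the whole call evaluates each $F_i$ and its gradient at most $8m_i$ times. The returned pair always satisfies
\begin{equation}\label{eq:step}
\Delta(x^+)\le\theta\Delta(\tilde x)+(1-\theta)\ip v{z-x^*}-\frac{\eta\theta}2\|v\|^2 .
\end{equation}
\end{lemma}
The proof is a variance computation and is given in the Appendix. With \eqref{eq:step}, every epoch either decreases $F$ or produces a cut of the kind counted by Lemma~\ref{lem:cuts}.

\begin{lemma}\label{lem:stage}
Suppose that $\|x^*-x_0\|_{[N]}\le R$. Then $\Delta(\tilde x)\le\delta_1:=288R^2/\eta$ after line 2 of Algorithm 1, and $\Delta(\tilde x)\le\delta_k$ after stage $k$.
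\end{lemma}
\begin{proof}
By \eqref{eq:norms}, $\|x^*-x_0\|\le R$. The function $F$ is $\Lambda T^2$-smooth. Hence line 1 gives $\Delta(\tilde x)\le\Lambda T^2R^2/2\le2G_0R^2/\eta$, where $G_0=T^2$.

Suppose that $\Delta(\tilde x)\le2G_{s-1}R^2/\eta$ before iteration $s$ of line 2. Since $G_{s-1}=G_s^2$, $\theta=1/(2G_s)$ and $z=x_0$, inequality \eqref{eq:step} gives
\[
\Delta(x^+)\le\frac{G_sR^2}\eta+R\|v\|-\frac{\eta}{4G_s}\|v\|^2\le\frac{2G_sR^2}\eta .
\]
The last value of $G_s$ is at most $2$, which proves the first claim.

Now consider stage $k$. By induction it starts with $\Delta(\tilde x)\le\delta_{k/2}=8\delta_k$. Suppose that it ends with $\Delta(\tilde x)>\delta_k$. Since $F(\tilde x)$ never increases during the stage, $\Delta(\tilde x)>\delta_k$ holds throughout. Each serious step gains at least $\delta_k/(2k)$, so there are fewer than $14k$ serious steps.

Put $\rho=12R/k$, and consider an epoch with $\ip v{z-x^*}\le\rho\|v\|$. Since $\theta=1-1/k\ge1/2$, inequality \eqref{eq:step} gives
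\[
\Delta(x^+)-\Delta(\tilde x)\le-\frac{\delta_k}k+\frac\rho k\|v\|-\frac\eta4\|v\|^2\le-\frac{\delta_k}k+\frac{\rho^2}{\eta k^2}=-\frac{\delta_k}{2k}.
\]
Such an epoch is therefore a serious step. So every null step has $\ip v{z-x^*}>\rho\|v\|$, and in particular $v\neq0$. As $k\le N$, Lemma~\ref{lem:cuts} applies and shows that there are fewer than $4k$ null steps. This contradicts the fact that the stage has $18k$ steps.
\end{proof}

These lemmas yield our main result.

\begin{them}\label{thm:main}
Let $N,m\ge1$ be integers and let $\gamma,R>0$, with $R\ge\|x^*-x_0\|_{[N]}$. Algorithm 1 stops with probability one, and its output always satisfies
\begin{equation}\label{eq:main}
\Err(\hat x,\hat y)\le C\Big(\frac{LR^2}{nN^3}+\frac{\gamma\|A\|R}{mN^{3/2}}\Big)
\end{equation}
for an absolute constant $C$. With $\bar N=N+\log_2\log_2(n+m)$, it makes $O(n\bar N)$ component queries and $O(m\bar N)$ $y$-steps in expectation.
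\end{them}
\begin{proof}
The largest power of two not exceeding $N$ is greater than $N/2$. So Lemma~\ref{lem:stage} gives $\Delta(\hat x)\le2304R^2/(\eta N^3)$. Taking $y=y^*$ in \eqref{eq:F0} shows that $F(x^*)\le f(x^*)+g(y^*)$. Using $\gamma t\le\frac\beta2t^2+\frac{\gamma^2}{2\beta}$ with $t=\|A\hat x+B\hat y-c\|$, we obtain
\[
\Err(\hat x,\hat y)\le\Delta(\hat x)+\frac{\gamma^2}{2\beta}\le2304\cdot10^4\,\frac{\Lambda R^2}{N^3}+\frac{\gamma^2\|A\|^2}{2\Lambda m^2}.
\]
By \eqref{eq:par}, $\Lambda R^2/N^3$ equals the bracket in \eqref{eq:main}, and the last term is at most $\gamma\|A\|R/(2mN^{3/2})$. This proves \eqref{eq:main}.

There are at most $36N+\lceil\log_2\log_2T^2\rceil=O(\bar N)$ epochs. Termination and the cost bounds follow from Lemma~\ref{lem:epoch}, because $\sum_{i\ge1}m_i\le4n$ and $m_0\le2m$.
\end{proof}

Write $h=x^*-x_0$. The three upper bounds in \eqref{eq:norms} give three forms of Theorem~\ref{thm:main}.
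\begin{itemize}
\item With $R=\sqrt N\,\|h\|$, the error is
\[
O\Big(\frac{L\|h\|^2}{nN^2}+\frac{\gamma\|A\|\,\|h\|}{mN}\Big).
\]
For $m=n$ and $N\ge\log\log n$ this implies \eqref{eq:old} at the same order of oracle cost. The initial gap and the domain sizes disappear, and $L$ replaces $L_Q$.

\item With $R=\|h\|_1$, the two terms decay as $N^{-3}$ and $N^{-3/2}$. Choose $m$ so that the second term is no larger than the first. Then accuracy $\epsilon$ takes
\[
O\Big(n\log\log(n+m+2)+n^{2/3}\Big(\frac{L\|h\|_1^2}\epsilon\Big)^{1/3}\Big)
\]
component queries. If $h$ has $s$ nonzero entries, the Euclidean smoothness term is multiplied by $\min\{1,s/N\}$. No strong convexity, restricted or otherwise, is involved.

\item With $R=2N^{1-1/p}\|h\|_p$ and $1\le p\le2$, the smoothness term is $O\big(L\|h\|_p^2/(nN^{1+2/p})\big)$.
\end{itemize}

For example, the graph-guided fused lasso studied in \cite{zhang} has $A=[G;I]$, $B=-I$, $c=0$ and $g=\nu\|\cdot\|_1$. For nonnegative losses, comparison with the origin gives $\|x^*\|_1\le\|Ax^*\|_1\le f(0)/\nu$. So $x_0=0$ and $R=f(0)/\nu$ are valid for every $N$ and $d$. For the logistic loss this is $R=(\ln2)/\nu$.

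\subsection{Discussion on the parameters}

\paragraph{Unknown $R$.} Fix $m$ and a target $\epsilon$. Run Algorithm 1 for doubling values of $N$, starting from $1+\lceil\log_2\log_2(n+m)\rceil$. In each run, choose $R$ so that the right side of \eqref{eq:main} equals $\epsilon$. Keep the output with the smallest value of $f(x)+g(y)+\gamma\|Ax+By-c\|$.

With $R=\|h\|_{[N]}$, the right side of \eqref{eq:main} decreases in $N$. As soon as it is at most $\epsilon$, the chosen $R$ is valid. So accuracy $\epsilon$ is reached within a constant factor of the cost with $R$ known, for all $p$ simultaneously. A bound on $h$ is needed only to decide when to stop.

\paragraph{Removing $\|A\|$.} The non-linearized version in \cite{zhang} avoids $\|A\|$ by inverting a fixed matrix, and we can do the same. Let $R'>0$ satisfy $R'\ge\|Ah\|_{[N]}$. Put $M=[I;(R/R')A]$ and $M^+=(M^TM)^{-1}M^T$, and substitute $x=M^+\xi$ in \eqref{eq:P}.

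Since $\|M^+\|\le1$, the smoothness constants do not increase. Since $\|MM^+\|\le1$, we have $\|AM^+\|\le R'/R$. The pair $(Mx^*,y^*)$ solves the new problem, and $\|Mx^*-Mx_0\|_{[N]}\le2R$. Theorem~\ref{thm:main} then gives
\[
\Err=O\Big(\frac{LR^2}{nN^3}+\frac{\gamma R'}{mN^{3/2}}\Big).
\]

\paragraph{Computing the centroids.} Each cut adds fewer than $k^2$ coordinates to $S$. So the constraints of $P$ involve only the subspace $H=\R^S\times\operatorname{span}(u_1,u_2,\dots)$, which has dimension $O(k^3)$. The restriction of $\pi$ to $P$ is the product of an explicit log-concave measure on $H$ and an even measure on $H^\perp$.

Exact centroids are not needed. Take any point of $H$ whose distance from the centroid, along every direction in $H$, is at most $1/30$ of the standard deviation in that direction. By the product structure, the same then holds along every direction in $\R^{2d}$. By (F2), a cut through this point keeps a fraction at most $1-1/e+1/30<2/3$ of the mass, so \eqref{eq:centre} still holds.

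Each cut also keeps at least a third of the mass, which provides a warm start for sampling. Random-walk methods \cite{bv,lv06} find such a point with failure probability $\varepsilon$ in time polynomial in $k$ and $\log(1/\varepsilon)$. With this implementation, \eqref{eq:main} holds with probability $1-O(N\varepsilon)$. The expected arithmetic outside the oracles and the products with $A$ and $B$ is
\[
O\big((n+m)d\bar N+dN^2\big)+\operatorname{poly}\big(N,\log(1/\varepsilon)\big).
\]
Here the term $dN^2$ accounts for maintaining an orthonormal basis of the cuts. For data sets that are large relative to $N$, the saving in passes is thus also a saving in time. We have not optimized the polynomial or the constant $C$, and we make no claim about practical performance.

\section{Lower Bound}

We now show that the first term of \eqref{eq:main} has the right order in all its parameters. It suffices to consider $\min f$ with $x_0=0$. This is the case $g=0$, $A=-B=I$, $c=0$ of \eqref{eq:P}.

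\begin{them}\label{thm:lower}
For all integers $n,N\ge1$ and all $L,D>0$, there is a dimension $d$ with the following property. For every randomized algorithm that makes at most $nN$ component queries, there are convex $L$-smooth $f_1,\dots,f_n$ on $\R^d$ such that:
\begin{enumerate}
\item[(i)] $f$ has a minimizer $x^*$ with $\|x^*\|\le D$ and at most $64N$ nonzero entries;
\item[(ii)] with probability at least $1/2$, the output satisfies $f(\hat x)-f(x^*)\ge2^{-21}LD^2/(nN^2)$.
\end{enumerate}
\end{them}
The proof is in the Appendix. It places no restriction on the query points or on the amount of computation. There are two consequences.

First, (i) gives $\|x^*\|_p\le R_p:=(64N)^{1/p-1/2}D$ for $1\le p\le2$. In terms of $R_p$, the error in (ii) is $\Omega(LR_p^2/(nN^{1+2/p}))$. This matches Theorem~\ref{thm:main}, whose second term can here be made arbitrarily small with $m=1$ by rescaling $A$. Stopping Algorithm 1 at four times its expected cost gives a fixed budget and success probability $3/4$. Hence, for $\|x^*\|_p\le R_p$, the query complexity is
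\[
\Theta\Big(n\Big(\frac{LR_p^2}{n\epsilon}\Big)^{p/(p+2)}\Big)
\]
whenever this is at least a large constant times $n\log\log(n+3)$.

Second, call an algorithm \emph{rotation invariant} if an orthogonal change of variables in all the $f_i$ changes the law of its output accordingly. On the present problem, ASVRG-ADMM and the Euclidean methods of \cite{katyusha,varag,vrada,jst} have this property. Rotating the instance of Theorem~\ref{thm:lower} so that $x^*$ lies on a coordinate axis does not change the error of such an algorithm. Its worst-case error is therefore $\Omega(LR_1^2/(nN^2))$, even for solutions with a single nonzero entry. So the gain in Theorem~\ref{thm:main} cannot come from a sharper analysis of those methods.

\section{Conclusion}

We have replaced the squared Euclidean distance in the rate of accelerated stochastic ADMM by $\|x^*-x_0\|_{[N]}^2/N$, which is never larger. For solutions of bounded $\ell_1$-norm, the smoothness term becomes $O(1/(nN^3))$ in every dimension, and this order is optimal. We have not shown that the constraint term in \eqref{eq:main} is optimal. It also remains to find a substitute for the centroid that is as cheap as a gradient step.

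\begin{thebibliography}{99}\small
\bibitem{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
\bibitem{bai} J. Bai, W. W. Hager and H. Zhang. An inexact accelerated stochastic ADMM for separable convex optimization. arXiv:2010.12765.
\bibitem{bv} D. Bertsimas and S. Vempala. Solving convex programs by random walks. \emph{J. ACM} 51, 2004.
\bibitem{recapp} Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. ICML, 2022.
\bibitem{fang} C. Fang, F. Cheng and Z. Lin. Faster and non-ergodic $O(1/K)$ stochastic alternating direction method of multipliers. arXiv:1704.06793.
\bibitem{guzman} C. Guzm\'an. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. COLT, 2015.
\bibitem{han} Y. Han, G. Xie and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. arXiv:2103.08280.
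\bibitem{jst} Y. Jin, A. Sidford and K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. arXiv:2202.04640.
\bibitem{lan} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.} 149, 2015.
\bibitem{varag} G. Lan, Z. Li and Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. arXiv:1905.12412.
\bibitem{sliding} G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. \emph{Comput. Optim. Appl.} 82, 2022.
\bibitem{levin} A. Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Dokl.} 6, 1965.
\bibitem{liu} Y. Liu, F. Shang and J. Cheng. Accelerated variance reduced stochastic ADMM. arXiv:1707.03190.
\bibitem{lv06} L. Lov\'asz and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. FOCS, 2006.
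\bibitem{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem{lu} Z. Lu and Y. Xiao. An inexact stochastic variance-reduced gradient method for constrained convex finite-sum optimization. arXiv:2611.23221.
\bibitem{ms} R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{newman} D. J. Newman. Location of the maximum on unimodal surfaces. \emph{J. ACM} 12, 1965.
\bibitem{ouyang13} H. Ouyang, N. He, L. Tran and A. Gray. Stochastic alternating direction method of multipliers. ICML, 2013.
\bibitem{ox} Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185, 2021.
\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
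\bibitem{vrada} C. Song, Y. Jiang and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. arXiv:2006.10281.
\bibitem{spencer} J. Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.} 289, 1985.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.
\bibitem{zhang} C. Zhang, H. Qian, Z. Shen, T. Zhou, J. Zhou and J. Zhou. Accelerated stochastic ADMM for empirical risk minimization. arXiv:1611.04074.
\bibitem{zheng} S. Zheng and J. T. Kwok. Stochastic variance-reduced ADMM. arXiv:1604.07070.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:epoch}}

\begin{proof}
Since $\ell\le F$, we have $\ell(z)\le F(x^*)+\ip v{z-x^*}$. So the test in line 4 implies \eqref{eq:step}.

A trial evaluates $F_i$ at $m_i$ snapshots, at an expected $m_i$ points in line 2(b), at $m_i$ points in line 3, and at $x^+$. This is at most $4m_i$ evaluations in expectation. It remains to bound the acceptance probability. We fix the inputs and consider one trial. All its random variables take finitely many values.

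\medskip\noindent\emph{Step 1: a sufficient condition for acceptance.}
The function $\ell+r$ is minimized at $x_\ell=q-\tau v$, with value $\ell(q)-\frac\tau2\|v\|^2$. Put
\[
X=(F+r)(x^+)-(\ell+r)(x_\ell),\qquad Y=r(x^+)+\theta\,(F-\ell)(\tilde x).
\]
Because $\ell(q)=\theta\ell(\tilde x)+(1-\theta)\ell(z)$, the test is equivalent to $X\le Y$.

Let $x^\circ$ minimize $F+r$. Strong convexity of $F+r$ and of $\ell+r$ gives
\begin{equation}\label{eq:X}
X\ge\frac{\|x^+-x^\circ\|^2}{2\tau}+(F-\ell)(x^\circ)+\frac{\|x_\ell-x^\circ\|^2}{2\tau},
\end{equation}
and all three terms are nonnegative. Define the deterministic quantities
\[
e_i=\frac{\|\nabla F_i(x^\circ)-\nabla F_i(\tilde x)\|^2}{2K_i},\qquad \mathcal E=r(x^\circ)+\theta\sum_ie_i .
\]
We have $r(x^\circ)\le2r(x^+)+\|x^+-x^\circ\|^2/\tau$. Inserting $\nabla\ell_i$ and using \eqref{eq:coco}, we also have
\[
e_i\le2(F_i-\ell_i)(x^\circ)+2(F_i-\ell_i)(\tilde x).
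\]
With \eqref{eq:X}, these give $\mathcal E\le2X+2Y$. So the trial is accepted whenever $X\le\mathcal E/4$.

We will show that $\E X\le\mathcal E/9$. Markov's inequality then gives acceptance with probability at least $5/9$. If $\mathcal E=0$, it gives $X=0$ almost surely.

\medskip\noindent\emph{Step 2: telescoping over the blocks.}
Put
\[
U_{ij}=\E\sum_{t\in I_{ij}}\frac{\omega_t}{\Omega_{ij}}\,\frac{\|v_{it}-\tilde v_{it}\|^2}{2K_i}.
\]
For $t\in I_{ij}$, the definition of $x^{md}_{it}$ and \eqref{eq:coco} give
\begin{align*}
(2j-1)\ell_{it}(x_t)&=j^2F_i(x^{md}_{it})-(j-1)^2\ell_{it}(p_{ij})\\
&\ge j^2F_i(x^{md}_{it})-(j-1)^2F_i(p_{ij})+(j-1)^2\frac{\|v_{it}-\tilde v_{it}\|^2}{2K_i}.
\end{align*}
The average of $x^{md}_{it}$ over the block, with weights $\omega_t/\Omega_{ij}$, is $p_{i,j+1}$, where $p_{i,m_i+1}=x^+$. Average the inequality with these weights, apply Jensen's inequality, divide by $m_i^2$, and sum over $j$ and $i$. This yields
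\begin{equation}\label{eq:tele}
\E\sum_{t,i}\omega_t\ell_{it}(x_t)\ge\E F(x^+)+\sum_{i,j}\frac{(j-1)^2}{m_i^2}U_{ij}.
\end{equation}

\medskip\noindent\emph{Step 3: the inner iterations.}
For every $x$, lines 2(a) and 2(c) give
\begin{align*}
W\omega_t\Big[\Big\langle\sum_i\tilde v_{it},x_t-x\Big\rangle+r(x_t)-r(x)\Big]&\le\tfrac12\|x'_{t-1}-x\|^2-\tfrac12\|x_t-x\|^2,\\
W\omega_t\ip{\zeta_t}{x_t-x}&=\tfrac12\|x_t-x\|^2-\tfrac12\|x'_t-x\|^2+\tfrac12W^2\omega_t^2\|\zeta_t\|^2.
\end{align*}
Let $\hat v_t=\sum_i\tilde v_{it}+\zeta_t$. Add the two lines, sum over $t$, and use convexity of $r$. The result holds for all $x$ on every run, so we may take $x=x_\ell$:
\begin{equation}\label{eq:regret}
\sum_t\omega_t\ip{\hat v_t}{x_t-x_\ell}+r(x^+)-r(x_\ell)\le\frac{\|q-x_\ell\|^2}{2W}+\frac W2\sum_t\omega_t^2\|\zeta_t\|^2 .
\end{equation}
With $\xi=\sum_t\omega_t\hat v_t-v$, the first sum equals
\[
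\sum_t\omega_t\ip{\hat v_t}{x_t-q}+\ell(q)-\ell(x_\ell)+\ip\xi{q-x_\ell}.
\]
Given the draws before step $t$, the point $x_t$ is fixed and $\hat v_t$ has mean $\sum_iv_{it}$. Given all draws of line 2, $\ell(q)$ has mean $\sum_{t,i}\omega_t\ell_{it}(q)$. So the first two terms above have total expectation $\E\sum_{t,i}\omega_t\ell_{it}(x_t)$. The last term is at least $-\frac W2\|\xi\|^2-\frac1{2W}\|q-x_\ell\|^2$. Since $\|q-x_\ell\|^2/W=r(x_\ell)/20$, inequalities \eqref{eq:tele} and \eqref{eq:regret} give
\begin{equation}\label{eq:EX}
\E X+\sum_{i,j}\frac{(j-1)^2}{m_i^2}U_{ij}\le\frac{\E r(x_\ell)}{20}+\frac W2\,\E\Big[\sum_t\omega_t^2\|\zeta_t\|^2+\|\xi\|^2\Big].
\end{equation}

\medskip\noindent\emph{Step 4: the variance.}
Let $V=8\Lambda\sum_{i,j}j^2U_{ij}/m_i^2$. For $t\in I_{ij}$ we have $\omega_tT/m_i\le2j/m_i^2$. Also $\Omega_{ij}\le2j/m_i^2$ and $K_i=\Lambda m_i^2$. Hence
\[
\E\sum_t\omega_t^2\|\zeta_t\|^2=\sum_{t,i}\frac{\omega_t^2T}{m_i}\,\E\|v_{it}-\tilde v_{it}\|^2\le\sum_{i,j}\frac{2j}{m_i^2}\,\Omega_{ij}\,2K_iU_{ij}\le V.
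\]
Split $\xi=\xi_1+\xi_2$, where
\[
\xi_1=\sum_t\omega_t\Big(\hat v_t-\sum_iv_{it}\Big),\qquad \xi_2=\sum_{t,i}\omega_tv_{it}-v .
\]
The vector $\xi_1$ is a sum of martingale differences, so $\E\|\xi_1\|^2\le\E\sum_t\omega_t^2\|\zeta_t\|^2\le V$. Given the draws of line 2, $\xi_2$ is a sum of independent centered terms, one for each block. Therefore $\E\ip{\xi_1}{\xi_2}=0$. Since $\tilde v_{it}$ is constant on each block,
\[
\E\|\xi_2\|^2\le\sum_{i,j}\Omega_{ij}^2\,2K_iU_{ij}\le V.
\]
The last term of \eqref{eq:EX} is thus at most
\[
\frac{3WV}2=480\,\eta\Lambda\theta\sum_{i,j}\frac{j^2U_{ij}}{m_i^2}\le\frac\theta{20}\sum_{i,j}\frac{j^2U_{ij}}{m_i^2}.
\]
For $j\ge2$ we have $j^2/20\le(j-1)^2$, so the left side of \eqref{eq:EX} absorbs those terms. We are left with
\begin{equation}\label{eq:last}
\E X\le\frac1{20}\Big(\E r(x_\ell)+\theta\sum_i\frac{U_{i1}}{m_i^2}\Big).
\end{equation}

\medskip\noindent\emph{Step 5: the first blocks.}
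The first snapshot is $p_{i1}=\tilde x$, and the tangent $\ell_{i,t_{i1}}$ has weight $1/m_i^2$ in $\ell_i$. Inserting $\nabla F_i(x^\circ)$ and using \eqref{eq:coco}, we get
\[
U_{i1}=\E\frac{\|\nabla\ell_{i,t_{i1}}-\nabla F_i(\tilde x)\|^2}{2K_i}\le2e_i+2\,\E(F_i-\ell_{i,t_{i1}})(x^\circ)\le2e_i+2m_i^2\,\E(F_i-\ell_i)(x^\circ).
\]
Also $r(x_\ell)\le2r(x^\circ)+\|x_\ell-x^\circ\|^2/\tau$. Substituting both bounds into \eqref{eq:last} and using \eqref{eq:X} gives $\E X\le(\mathcal E+\E X)/10$. This is $\E X\le\mathcal E/9$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We distribute the links of Nesterov's quadratic chain over the components, in the spirit of \cite{han}. As in \cite{ws}, a flat region hides the links that have not been reached. We let this region grow with $\|x\|$, which takes care of unbounded queries.

\begin{proof}
Let $k=64N$ and $b=D/(2k^{3/2})$. Let $\mu>0$ be sufficiently small in terms of $n$ and $N$. Choose distinct standard basis vectors $e_1,\dots,e_k$ of $\R^d$ uniformly at random. Put $e_{k+1}=0$ and $u_j=e_j-e_{j+1}$. Independently, choose owners $o_1,\dots,o_k$ uniformly and independently from $\{1,\dots,n\}$. Define
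\begin{gather*}
\varrho_j(x)=\big(|\ip{u_j}x|-\mu^2\|x\|\big)_+,\\
f_i(x)=\frac L{16}\Big[\sum_{j:\,o_j=i}\frac{\varrho_j(x)^2}2+\frac\mu2\|x\|^2-\frac bn\ip{e_1}x\Big].
\end{gather*}

\medskip\noindent\emph{Convexity and smoothness.}
The function $\varrho_j^2/2$ is continuously differentiable, and its value and gradient vanish where $\varrho_j=0$. Where $\varrho_j>0$, write $\bar x=x/\|x\|$. The Hessian there is
\[
(\pm u_j-\mu^2\bar x)(\pm u_j-\mu^2\bar x)^T-\frac{\mu^2\varrho_j(x)}{\|x\|}(I-\bar x\bar x^T),
\]
which lies between $-2\mu^2I$ and $2u_ju_j^T+2\mu^4I$. On any line, the set where $\varrho_j>0$ is described by a quadratic inequality. So the restriction of $f_i$ to a line is $C^1$ and piecewise $C^2$, with finitely many pieces.

Since $\sum_ju_ju_j^T\preceq4I$, the second derivative of the bracket along a unit direction lies in $[\mu-2k\mu^2,\ 8+2k\mu^4+\mu]$. For small $\mu$ this interval is contained in $[0,16]$. Thus each $f_i$ is convex and $L$-smooth.

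\medskip\noindent\emph{The minimizer and the gap.}
Since $\sum_ju_j=e_1$, the function $\Phi=16nf/L$ is
\[
\Phi(x)=\sum_{j=1}^k\Big[\frac{\varrho_j(x)^2}2-b\ip{u_j}x\Big]+\frac{n\mu}2\|x\|^2.
\]
Let $\#(x)$ be the number of $j$ with $\varrho_j(x)>0$. From $\ip{u_j}x\le\varrho_j(x)+\mu^2\|x\|$ we obtain
\begin{equation}\label{eq:Phi}
\Phi(x)\ge-\frac{b^2}2\#(x)-kb\mu^2\|x\|+\frac{n\mu}2\|x\|^2 .
\end{equation}
The point $x^\dagger=b\sum_j(k-j+1)e_j$ has norm at most $D/2$, and $\ip{u_j}{x^\dagger}=b$ for all $j$. Hence
\[
\Phi(x^\dagger)\le-kb^2/2+n\mu D^2/8.
\]

By \eqref{eq:Phi}, $\Phi$ has a minimizer. The function $\Phi$ is convex, and it is invariant under negating all coordinates outside $e_1,\dots,e_k$. So some minimizer $x^*$ is supported on these $k$ coordinates. Comparing \eqref{eq:Phi} at $x^*$ with the bound on $\Phi(x^\dagger)$ gives $\|x^*\|\le D/2+2kb\mu/n\le D$ for small $\mu$. This proves (i).

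If $\#(x)\le k/2$, then for small $\mu$,
\[
\Phi(x)-\Phi(x^*)\ge\frac{kb^2}4-\frac{k^2b^2\mu^3}{2n}-\frac{n\mu D^2}8\ge\frac{kb^2}8=\frac{D^2}{32k^2}.
\]
Multiplied by $L/(16n)$, this is the bound in (ii). It remains to show that $\#(\hat x)\le k/2$ with probability at least $1/2$.

\medskip\noindent\emph{A truncated oracle.}
Fix the random seed of the algorithm, and run it against the following oracle. The oracle keeps a counter $J$, initially $1$. It answers a query to $f_i$ with all terms $j>J$ omitted. After answering, it increases $J$ by one if $J\le k$ and $i=o_J$.

Condition on the owners, on the current value of $J$, and on $e_1,\dots,e_J$. The next query point $x$, or the output, is then determined. Each $e_j$ with $J<j\le k$ is still uniform over the remaining basis vectors. At most $4/\mu^4$ coordinates of $x$ exceed $\mu^2\|x\|/2$ in magnitude. So, except with probability
\[
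\frac{4k(nN+1)}{\mu^4(d-k)},
\]
every query point and the output satisfy $\varrho_j=0$ for all $j$ above the current counter. We choose $d$ so that this probability is at most $1/4$. Outside the exceptional event, the truncated and true oracles give the same run, and $\#(\hat x)$ is at most the final value of $J$.

\medskip\noindent\emph{The counter advances slowly.}
When the counter reaches $j$, the owner $o_j$ is independent of everything seen so far. The answers do not depend on $o_j$ until that component is queried. Call the increase from $j$ to $j+1$ \emph{quick} if it takes at most $n/16$ queries. For each $j$ this has probability at most $1/16$, so the expected number of quick increases is at most $4N$.

By Markov's inequality, there are fewer than $16N$ quick increases with probability at least $3/4$. The budget of $nN$ queries allows fewer than $16N$ other increases. So with probability at least $3/4$, the final counter is below $32N=k/2$.

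Both events hold together with probability at least $1/2$, for every seed. Averaging over the seed and then fixing the vectors and the owners gives a single instance that satisfies (ii).
\end{proof}

\end{document}
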